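# The Oracle Complexity of Pareto Front Exploration in Multi-Objective Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective bilevel learning (MOBL) pursues two goals: reaching a Pareto-stationary model, and exploring the front formed by such models. For nonconvex objectives, existing MOBL theory addresses the first goal. We determine the oracle complexity of the second, both in objective space and in model space.

In objective space, a *gap-free* front of $\epsilon$-Pareto-stationary models at resolution $\delta\ge\epsilon$ costs $\Theta(\delta^{1-S}\epsilon^{-1})$ queries for any fixed number $S\ge2$ of objectives. The upper bound is dimension-free, and the lower bound holds for all randomized algorithms.

In model space, exploration is intractable. We construct two objectives on $\mathbb R^p$, each with a single known stationary point, and with a connected Pareto-stationary set joining these two points. Finding *any* $\epsilon$-Pareto-stationary model that is not close to one of the two points takes $\epsilon^{-\Theta(p)}$ queries. Exhaustive search is therefore optimal up to the constant in the exponent.

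## 1 Introduction

**1) Background and motivation:** An MOBL problem has the form
$$
\min_{x\in\mathbb R^p}\Phi(x)=[\phi_1(x),\dots,\phi_S(x)],\qquad \phi_s(x)=f^{(s)}(x,y^*(x)),\quad y^*(x)=\arg\min_y g(x,y).
$$
Zhang et al. (2025) advocate exploring the Pareto-stationarity front first and letting a decision-maker choose afterwards. Their WC-MHGD algorithm is run once for each weighted-Chebyshev preference, and their theorems bound the cost of one run.

The claim that these runs explore the front rests on a classical fact about *global* Chebyshev minimizers. With nonconvex objectives, runs for neighboring preferences may end in unrelated basins, and nothing ensures that their outputs fit together. This leaves a basic question open: *can the Pareto-stationarity front be explored systematically, and at what cost?*

**2) Technical challenges:** **First**, the task needs a definition. Recovering the whole front includes global optimization, so it is hard for an uninformative reason. We need a local relaxation of "the front", just as a stationary point is a local relaxation of a minimizer. **Second**, a lower bound for a relaxed task cannot simply hide a good solution. It must eliminate every other valid answer, including those built from saddle points and dominated models.

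**3) Main contributions:**

- We introduce gap-free fronts, which meet every continuous path across the objective window. Our Chebyshev flood fill (CFF) algorithm computes one with $O(\delta^{1-S}\epsilon^{-1})$ inexact hypergradient evaluations (Theorem 5.3).
- We prove a matching lower bound for every fixed $S\ge2$ (Theorem 5.5). In the worst case, no use of warm starts, continuation or randomization improves on CFF by more than a constant factor.
- We prove that exploration in model space takes exponentially many queries, even for two objectives without spurious stationary points and even at a fixed accuracy (Theorem 5.6).

The lower bounds already hold for single-level multi-objective optimization.

## 2 Related Work

Finite-time guarantees for MOBL concern one stationary point at a time (Fernando et al. 2023; Ye et al. 2024; Zhang et al. 2025). Later work also explores by varying a preference (Zhang et al. 2026). Sampaio (2025) gives oracle lower bounds for finding a single Pareto-stationary point.

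The closest works on entire nonconvex fronts are Custódio et al. (2021) and Lapucci, Mansueto, and Pucci (2024). They use hypervolume arguments to bound the work needed to reach stationarity while maintaining a nondominated list. Our results differ in two ways: **(1)** we also guarantee that the list has no gaps, and **(2)** we prove that the cost is optimal.

In model space, continuation methods follow the Pareto-critical set (Hillermeier 2001; Ma, Du, and Matusik 2020; Manoj et al. 2026). Complexity guarantees are known under strong convexity (Bergou, Diouane, and Kungurtsev 2020). To our knowledge, no lower bound like Theorem 5.6 was known. Appendix B credits the techniques we build on.

## 3 Pareto Front Exploration: A Primer

**1) Instances and queries:** An instance is *normalized* if every $\phi_s$ is nonnegative, has a $1$-Lipschitz gradient, and satisfies $\phi_s(0)\le1$. A *query* at $x$ returns $\Phi(x)$ and $\nabla\Phi(x)\in\mathbb R^{p\times S}$. Algorithms may be randomized and may query anywhere. They must query every model that they output.

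**2) Stationarity:** We use the squared-norm convention of Zhang et al. (2025).

**Definition 3.1.** A model $x$ is *$\epsilon$-Pareto stationary* if $\|\nabla\Phi(x)\lambda\|^2\le\epsilon$ for some $\lambda$ in the simplex $\Delta_S$.

**3) Exploration in objective space:** View $z\in[0,1]^S$ as a vector of target losses.

**Definition 3.2 (Gap-Free Front).** A pair $(x,\lambda)\in\mathbb R^p\times\Delta_S$ *covers* $z$ if
$$
\|\nabla\Phi(x)\lambda\|^2\le\epsilon,\qquad \Phi(x)\le z+\delta\mathbf 1,\qquad \lambda^\top(z-\Phi(x))\le\delta. \tag{1}
$$
A finite list of pairs is an *$(\epsilon,\delta)$-gap-free front* if every continuous path from $\mathbf 1$ to $\mathbf 0$ in $[0,1]^S$ contains a covered point.

The conditions in (1) are approximate stationarity, feasibility and complementary slackness. They say that $x$ nearly meets the targets and that, to first order, the targets cannot all be tightened.

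For coercive objectives, the true weak Pareto set has the covering property with $\epsilon=\delta=0$. Indeed, every such path meets the boundary of $\Phi(\mathbb R^p)+\mathbb R^S_+$ at some $z$, and (1) is then the optimality condition of $\min_x\max_s(\phi_s(x)-z_s)$.

Each Chebyshev preference $r>0$ defines one path, $z_s=\min\{1,t/r_s\}$. A gap-free front thus serves all preferences at once. It also serves a decision-maker who revises the targets along an arbitrary path.

**4) Exploration in model space:** Here we ask for very little. Given the minimizers of the individual objectives, find one approximately Pareto-stationary model that is not close to any of them.

## 4 The Proposed CFF Algorithm

### 4.1 Preliminaries

Let $0<\epsilon\le\delta\le1$. Put $\varrho=\epsilon/100$ and $h=1/\lceil4/\delta\rceil$, so that $\delta/5\le h\le\delta/4$.

The lower-level problem is solved inexactly. An *evaluation* at $x$ therefore returns estimates $\hat\phi_s(x)$ and $\hat\nabla\phi_s(x)$, each with error at most $\varrho$. CFF stores all evaluations in an archive $\mathcal A$. Define
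$$
V_z(x)=\max_s\big(\hat\phi_s(x)-z_s\big),\qquad \underline V(z)=\min_{x\in\mathcal A}V_z(x).
$$
A grid point $z\in\{-h,0,h,\dots,1\}^S$ is *exposed* if $0<\underline V(z)\le h$. In words, the archive misses these targets by at most one grid step.

### 4.2 The CFF Algorithm

**Algorithm 1 (Chebyshev flood fill).**

1. Evaluate and archive $x=0$.
2. While some exposed grid point $z$ has not been probed, take $x\in\mathcal A$ minimizing $V_z$. *Probe* $z$ by repeating the following steps.
   - Compute
   $$\lambda\in\arg\min_{\lambda\in\Delta_S}\ \|\hat\nabla\Phi(x)\lambda\|^2-2\lambda^\top(\hat\Phi(x)-z),\qquad d=\hat\nabla\Phi(x)\lambda. \tag{2}$$
   - Evaluate and archive $x^+=x-d$.
   - If $V_z(x^+)\le0$, end the probe.
   - Otherwise, if $\|d\|^2\le\epsilon/4$, attach $(x,\lambda)$ to $z$ and end the probe.
   - Otherwise, set $x\leftarrow x^+$.
3. Output the pairs attached to the points that are still exposed.

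Two remarks explain the design.

**1)** Problem (2) is the WC-MHGD subproblem with an additive target and a fixed trade-off parameter. It is also the dual of Pshenichnyi's classical linearization step.

**2)** When one probe finds a better basin, new targets become exposed and the improvement spreads. Earlier pairs that have been overtaken are discarded. Independent runs have no such mechanism.

## 5 Oracle Complexity Analysis

**Assumption 5.1.** The function $g(x,\cdot)$ is $\mu_g$-strongly convex. The gradients of $f^{(s)}$ and $g$ are $L$-Lipschitz, and $f^{(s)}$, $\nabla^2_{xy}g$ and $\nabla_y^2g$ are Lipschitz. We write $\kappa=L/\mu_g$.

This assumption is used only to convert evaluations into bilevel oracle calls. All proofs are in Appendix D.

**1) Exploration in objective space:**

**Lemma 5.2 (Descent).** On a normalized instance, every step of a probe satisfies
$$V_z(x^+)\le\lambda^\top(\hat\Phi(x)-z)-\tfrac14\|d\|^2+3\varrho.$$

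**Theorem 5.3 (Upper Bound).** On a normalized instance, CFF uses at most $1+9\cdot7^S\delta^{1-S}\epsilon^{-1}$ evaluations and returns an $(\epsilon,\delta)$-gap-free front. Moreover, no evaluated model $x'$ and output model $x$ satisfy $\Phi(x')\le\Phi(x)-\delta\mathbf 1$.

**Corollary 5.4 (Bilevel Oracle Complexity).** Suppose that Assumption 5.1 holds, $\Phi\ge0$ and $\Phi(0)\le\mathbf 1$. Put $K=\kappa^3\delta^{1-S}\epsilon^{-1}$. For fixed $S$, an $(\epsilon,\delta)$-gap-free front can be computed with $O(K)$ upper-level evaluations and Jacobian-vector products, $\tilde O(\kappa K)$ lower-level gradients, and $\tilde O(\sqrt\kappa K)$ Hessian-vector products.

This is the same order as the standard bound for independent runs on a $\delta$-grid of preferences. The next theorem shows that it cannot be improved.

**Theorem 5.5 (Matching Lower Bound).** For every $S\ge2$ there are $c,\delta_0>0$ with the following property. For all $0<\epsilon\le\delta\le\delta_0$, there is a family of normalized, $1$-Lipschitz instances in dimension polynomial in $1/\epsilon$. Any algorithm that returns an $(\epsilon,\delta)$-gap-free front with probability at least $1/2$ on every member needs at least $c\,\delta^{1-S}\epsilon^{-1}$ queries.

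**2) Exploration in model space:**

**Theorem 5.6 (Exponential Lower Bound).** There is an absolute constant $c>0$ such that, for every $\vartheta\in(0,1/4]$, there is $\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$ and $p\ge6$, there is a family of normalized, $1$-Lipschitz instances $(\phi_1,\phi_2)$ on $\mathbb R^p$ such that:

- **(a)** Both objectives are coercive. Their only stationary points are their minimizers, $e_p/2$ and $-e_p/2$ respectively.
- **(b)** The Pareto-stationary set lies in the unit ball and has a connected subset containing both minimizers.
- **(c)** Any algorithm that, with probability at least $1/2$ on every member, returns an $\epsilon$-Pareto-stationary point at distance at least $\vartheta$ from both minimizers needs at least $\epsilon^{-cp}$ queries.

By (b), some Pareto-stationary point has $x_p=0$. Searching a $\sqrt\epsilon$-net of the unit ball therefore solves the task with $(3/\sqrt\epsilon)^p$ queries, so its complexity is $\epsilon^{-\Theta(p)}$. Repeating an objective extends the theorem to every $S\ge2$.

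Both lower bounds apply to MOBL under Assumption 5.1, by taking $f^{(s)}(x,y)=\phi_s(x)$ and $g=\|y\|^2/2$. They also apply to stochastic oracles, of which exact oracles are a special case.

Theorems 5.3 and 5.6 are consistent. On a typical high-dimensional instance from Theorem 5.6, CFF draws a trade-off curve without gaps, but all of its models lie in two small balls. A complete-looking plot of losses therefore does not show that the set of stationary models has been explored.

## 6 Conclusion

For a fixed number of nonconvex objectives, systematic exploration is possible in objective space at the optimal cost $\Theta(\delta^{1-S}\epsilon^{-1})$. In model space it can require exhaustive search. The latter result concerns the Pareto-stationary set, and we do not claim that the unreachable models are Pareto optimal. The optimal dependence on $\kappa$ and the optimal stochastic complexity remain open.

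## Appendix A: Notations

Norms are Euclidean or operator norms, vector inequalities are coordinatewise, and $t_+=\max\{t,0\}$. A function is *$C$-smooth* if its gradient is $C$-Lipschitz. We fix a $C^\infty$ step function $\sigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\sigma'>0$ on $(0,1)$. Positive constants $c,C$ may change from line to line. Other symbols introduced within a proof are local to it.

## Appendix B: Related Techniques

Searching a grid of targets goes back to Papadimitriou and Yannakakis (2000), who assume a global feasibility oracle. CFF replaces that oracle by local descent from an archive, in the spirit of Pareto local search (Paquete, Chiarandini, and Stützle 2004).

The chains of hidden random directions in Theorem 5.5 follow Carmon et al. (2020). We arrange them into a sequence of punctured fronts.

Theorem 5.6 uses the hidden path with a surrounding counterflow of Hirsch, Papadimitriou, and Vavasis (1989), and the codeword embedding of Rubinstein (2016). Those constructions produce general vector fields. Bernasconi et al. (2026) transfer such hardness to min-max stationarity. Our task is to transfer it to convex combinations of two gradient fields.

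## Appendix C: Geometric Interpretation

In Theorem 5.5, the stationary values form about $1/\delta$ parallel sheets, each with about $\delta^{1-S}$ cells. Every sheet except the last has a hole in one unknown cell. Testing a cell costs about $\delta/\epsilon$ queries, and only the hole reveals how to reach the next sheet. A path can pass through all the holes, so a gap-free front must reach the last sheet.

In Theorem 5.6, we build a field $\nabla F+G\nabla H$ that is small only at the end of a long hidden path. We then arrange that a Pareto-stationary model between the two minimizers forces this field to be small.

## Appendix D: Theoretical Proofs

### D.1 Proofs of Lemma 5.2, Theorem 5.3 and Corollary 5.4

**Proof of Lemma 5.2.** Optimality in (2) gives, for every $s$,
$$\hat\phi_s(x)-z_s-\langle\hat\nabla\phi_s(x),d\rangle\le\lambda^\top(\hat\Phi(x)-z)-\|d\|^2.$$
Smoothness and the error bounds give
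$$\hat\phi_s(x^+)\le\hat\phi_s(x)-\langle\hat\nabla\phi_s(x),d\rangle+\tfrac12\|d\|^2+\varrho\|d\|+2\varrho.$$
Combine these and use $\varrho\|d\|\le\|d\|^2/4+\varrho$. ∎

**Proof of Theorem 5.3.** We have $\lambda^\top(\hat\Phi(x)-z)\le V_z(x)$. Hence each non-final step of a probe lowers $V_z$ by at least $\epsilon/16-3\varrho\ge\epsilon/32$ and leaves it positive. A probe starts with $V_z\le h$, so it takes at most $1+32h/\epsilon\le9\delta/\epsilon$ steps. There are at most $(7/\delta)^S$ grid points, which gives the count.

The function $\underline V$ only decreases during the run. So a point $z$ that is exposed at termination has been probed and has an attached pair $(x,\lambda)$. This pair has $V_z(x)\le h$ and $V_z(x^+)>0$. By Lemma 5.2,
$$
\|\nabla\Phi(x)\lambda\|\le\tfrac12\sqrt\epsilon+\varrho\le\sqrt\epsilon,\qquad \Phi(x)\le z+(h+\varrho)\mathbf 1,\qquad\lambda^\top(z-\Phi(x))\le4\varrho. \tag{3}
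$$

The final $\underline V$ is $1$-Lipschitz in $\ell_\infty$, with $\underline V(\mathbf 1)\le\varrho$ and $\underline V(\mathbf 0)\ge-\varrho$. Every path from $\mathbf 1$ to $\mathbf 0$ therefore contains a point $z^*$ with $|\underline V(z^*)|\le\varrho$. A nearest grid point $z'\in[0,1]^S$ has $|\underline V(z')|\le h/2+\varrho<h$.

Since $\underline V(z'-h\mathbf 1)=\underline V(z')+h$, either $z'$ or $z'-h\mathbf 1$ is exposed. This exposed point is within $3h/2$ of $z^*$ in $\ell_\infty$. By (3), its pair covers $z^*$.

Finally, suppose $\Phi(x')\le\Phi(x)-\delta\mathbf 1$ for an archived $x'$. Then (3) gives $\hat\Phi(x')\le z$, which contradicts that $z$ is exposed. ∎

**Proof of Corollary 5.4.** We use three facts from Ghadimi and Wang (2018, Lemma 2.2). The map $y^*$ is $\kappa$-Lipschitz. Each $\phi_s$ is $L_\phi$-smooth with $L_\phi=O(\kappa^3)$. Using $y$ in place of $y^*(x)$ in
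$$\nabla\phi_s=\nabla_xf^{(s)}-\nabla^2_{xy}g\,(\nabla_y^2g)^{-1}\nabla_yf^{(s)}$$
causes an error of at most a problem constant times $\|y-y^*(x)\|$.

Take $L_\phi\ge1$ and apply Theorem 5.3 to $\Phi(\cdot/\sqrt{L_\phi})$ with accuracy $\epsilon/L_\phi$. This uses $O(K)$ evaluations. Hypergradients are bounded, so all evaluated points have polynomially bounded norm. Each evaluation therefore needs $\tilde O(\kappa)$ lower-level gradient steps from a fixed initial $y$. For each objective it also needs $\tilde O(\sqrt\kappa)$ conjugate-gradient steps and one Jacobian-vector product. ∎

### D.2 Proof of Theorem 5.5

Constants in this proof depend only on $S$. Let $M,T\ge1$ be integers, and put
$$A=6SM,\qquad B=8SA,\qquad t_0=B-A.$$
We work in the window $[0,B]^S$ and rescale at the end.

**Step 1: The instance.** The variable is $x=(u,a)$, with $a\in\mathbf 1^\perp\subset\mathbb R^S$. In orthonormal coordinates of $\mathbf 1^\perp$, take the $n=M^{S-1}$ *cells* $\ell\in\{4,8,\dots,4M\}^{S-1}$. Put $b_\ell(a)=\sigma(2-\|a-\ell\|)$. At most one $b_\ell$ is nonzero at any $a$. Draw independent uniform cells $\ell_1,\dots,\ell_M$, called the *holes*.

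The vector $u$ has one block in $\mathbb R^d$ for each $j\in[M]$, and one for each triple $(j,\ell,i)$ with $i\in[T]$. In every block, draw an independent uniform unit vector. These orthonormal directions define the *hidden coordinates*
$$k_j=\langle v_j,u\rangle,\qquad y_{j,\ell,i}=\sqrt T\,\langle v_{j,\ell,i},u\rangle.$$

We use five functions of one variable:

- $\Gamma(r)=\sigma(3r-4)$, which is $0$ for $r\le4/3$ and $1$ for $r\ge5/3$.
- $\rho(r)=\sigma((r+3)/6)$. Put $c_0=\min_{[-2,2]}\rho'\in(0,1)$.
- $D(r)$, equal to $0$, $2(r-1)^2$, $1-2(2-r)^2$ and $1$ on $(-\infty,1]$, $[1,\frac32]$, $[\frac32,2]$ and $[2,\infty)$, respectively.
- A fixed smooth function $\operatorname{cap}$ that is the identity on $[0,3]$, is constant on $[4,\infty)$, and has derivative in $[0,1]$.
- A smooth function $\operatorname{sat}:\mathbb R\to[0,3B]$ that is the identity on $[B/2,2B]$ and constant on $[3B,\infty)$, with $0\le\operatorname{sat}'\le1$ and $|\operatorname{sat}''|\le C/B$.

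Write $\gamma_j=\Gamma(k_j)$, with the conventions $\gamma_0=1$ and $\Gamma(y_{j,\ell,0})=1$. For a sufficiently small constant $\alpha>0$ and a radius $R$ chosen below, define
$$
\begin{aligned}
E_{j,\ell}&=\frac1T\sum_{i=1}^T\Gamma(y_{j,\ell,i-1})\rho(y_{j,\ell,i})+\mathbb 1\{\ell=\ell_j\}\,\Gamma\Big(\frac2T\sum_{i=1}^T\Gamma(y_{j,\ell,i})\Big)\rho(k_j),\\
W_\ell&=\sum_{j=1}^M\gamma_{j-1}(1-\gamma_j)E_{j,\ell},\\
\Pi&=\frac12\sum_j(-1-k_j)_+^2+\frac1{2T}\sum_{j,\ell,i}(-1-y_{j,\ell,i})_+^2,\\
F&=\sum_{j=1}^M(1-D(k_j))-\alpha\sum_{j=1}^{M-1}\gamma_{j+1}(1-\gamma_j)\rho(k_j)-\alpha\sum_\ell b_\ell(a)\operatorname{cap}(W_\ell)+\Pi,\\
t&=t_0+F+\tfrac12(\|u\|-R)_+^2,\qquad\qquad \phi_s=\operatorname{sat}\big(\operatorname{sat}(t)+a_s\big).
\end{aligned}
$$

**Step 2: Regularity.** In the orthonormal directions, the two averages in $E_{j,\ell}$ have partial derivatives $O(T^{-1/2})$ and tridiagonal Hessians with bounded entries. So $E_{j,\ell}\in[0,2]$ has bounded gradient and Hessian. Each block occurs in at most two summands of $W_\ell$, so $W_\ell$ is $C$-smooth.

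A nonnegative $C$-smooth function $f$ satisfies $\|\nabla f\|^2\le2Cf$. Hence $\operatorname{cap}(W_\ell)$ has bounded value, gradient and Hessian. It follows that $t$ is $C$-smooth.

Also $t\ge t_0-M\ge B-2A>0$. The same inequality now shows that $\operatorname{sat}(t)$, and then each $\phi_s$, is $C\sqrt B$-Lipschitz and $C$-smooth. Clearly $\phi_s\ge0$ and $\phi_s(0)\le B$.

Suppose $\Phi(x)\le(B+1)\mathbf 1$. Then $\operatorname{sat}(t)+a_s\le B+1$ for all $s$. Averaging over $s$ gives $\operatorname{sat}(t)=t\le B+1$. Moreover,
$$t+a_s\ge S(B-2A)-(S-1)(B+1)>B/2.$$
Thus, near every such $x$,
$$\Phi=t\mathbf 1+a. \tag{4}$$

**Step 3: Stationary points.** Put $\eta=\alpha c_0/(4\sqrt T)$.

**Lemma D.1.** Let $R=CM/\eta$ with $C$ large enough. If $\|\nabla_ut\|\le\eta$, there is $J\in\{0,\dots,M\}$ such that:

1. $\gamma_j=1$ for $j\le J$, and $\gamma_j=0$ for $j>J$;
2. $|t-(t_0+M-J)|\le1/8$;
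3. if $J<M$, then $\|a-\ell_{J+1}\|>1$.

*Proof.* A partial derivative of $F-\Pi$ in a hidden coordinate vanishes unless that coordinate lies in $[-3,3]$. It is $O(1)$ for each $k_j$. It is $O(1/T)$ for each $y_{j,\ell,i}$, and is nonzero for at most one cell $\ell$. Since $\langle\nabla\Pi,u\rangle\ge0$, we obtain $\langle\nabla_uF,u\rangle\ge-CM$. The radial component of $\nabla_ut$ then gives $(\|u\|-R)_+\le2\eta$. Consequently,
$$\|\nabla_uF\|\le3\eta. \tag{5}$$

If $k_j\in[4/3,5/3]$, then $\partial_{k_j}F\le-4/3+C\alpha\le-1$, contrary to (5). So every $\gamma_j$ is locally constant and lies in $\{0,1\}$. Every summand of $F$ is then locally nonincreasing in every hidden coordinate. In particular, their derivatives cannot cancel.

Suppose $\gamma_j=0$ and $\gamma_{j+1}=1$. If $k_j\ge-2$, the second sum in $F$ gives $\partial_{k_j}F\le-\alpha c_0$. If $k_j<-2$, the penalty gives $\partial_{k_j}F\le-1$. Both contradict (5), which proves the first claim.

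The second sum in $F$ now vanishes. Also $W_\ell=E_{J+1,\ell}\le2$ if $J<M$, and $W_\ell=0$ if $J=M$. We have $|D(k_j)-\gamma_j|=D'(k_j)^2/8$ and $\Pi=\|\nabla\Pi\|^2/2$. By (5) and the absence of cancellation,
$$|t-(t_0+M-J)|\le2\alpha+C\eta^2\le1/8.$$

For the third claim, put $j=J+1$ and suppose $\|a-\ell_j\|\le1$, so that $b_{\ell_j}(a)=1$. If some $y_{j,\ell_j,i}<2$, take the first such $i$. The chain term or the penalty makes the derivative of $F$ along $v_{j,\ell_j,i}$ at most $-\alpha c_0/\sqrt T=-4\eta$. If there is no such $i$, the last term of $E_{j,\ell_j}$ or the penalty gives $\partial_{k_j}F\le-\alpha c_0$. Both cases contradict (5). ∎

**Step 4: A gap-free front reaches the last sheet.** Write $z=t_z\mathbf 1+a_z$ with $a_z\perp\mathbf 1$, and call $t_z$ the height. Consider the following path, which stays in $[0,B]^S$ by the choice of $A$.

- Descend the diagonal from $B\mathbf 1$ to height $t_0+M+\frac12$.
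- For $j=1,\dots,M$, move straight to $a_z=\ell_j$ at constant height, and then lower the height by $1$.
- Return to the diagonal at height $t_0+\frac12$, and descend to $\mathbf 0$.

Suppose $(x,\lambda)$ covers a point $z$ of this path with tolerances $(\eta^2,\delta')$, where $\delta'\le1/(32S^2)$. By (4),
$$\nabla\Phi(x)\lambda=\big(\nabla_ut,\ \nabla_at+\lambda-\mathbf 1/S\big).$$
So Lemma D.1 applies. Since $\|\nabla_at\|\le C\alpha$, we also have $\lambda_s\ge1/(2S)$ for every $s$.

The vector $z+\delta'\mathbf 1-\Phi(x)$ is nonnegative, and its inner product with $\lambda$ is at most $2\delta'$. Hence $\|z-\Phi(x)\|_\infty\le4S\delta'$. This yields
$$|t_z-(t_0+M-J)|\le1/4,\qquad\|a_z-a\|\le1.$$
If $J<M$, the first inequality forces $a_z=\ell_{J+1}$, contradicting the third claim of Lemma D.1. Every gap-free front therefore contains a model with $k_M>1$.

**Step 5: Counting queries.** If $\|u\|\ge R'=R+\sqrt{6B}$, then $t\ge3B$ and the answer does not depend on the instance. Such a point covers nothing in the window, so we ignore these queries.

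We define an ideal oracle that proceeds through stages $j=1,\dots,M$. In stage $j$, it handles a query with $b_\ell(a)>0$ as follows.

- It reveals the next direction of chain $(j,\ell)$, if one remains.
- If at least $T/2$ directions of that chain were already revealed, it also *tests* $\ell$, by disclosing whether $\ell=\ell_j$.
- After a positive test, it reveals $v_j$ and all directions of stage $j$, and moves to the next stage.

Queries outside all cells reveal nothing new. In every case, the oracle answers using the formulas of Step 1, with all unrevealed coordinates and undisclosed indicators replaced by the constant $0$.

Call a query *good* if every hidden coordinate unrevealed before it has absolute value at most $1$. At such coordinates, $\Gamma$, $D$ and the penalty vanish along with their derivatives. If fewer than $T/2$ directions of chain $(j,\ell)$ were revealed, the last term of $E_{j,\ell}$ also vanishes to first order. So the ideal and true answers agree on a good query.

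In the ideal process, the unrevealed directions remain independent and uniform given the past. Chebyshev's inequality shows that, among $q$ queries, some query fails to be good with probability at most $qTR'^2/d$. Choose $d$ to make this at most $1/8$.

A good query with $k_M>1$ can occur only after all stages have ended. Let $N_j$ be the number of distinct cells tested in stage $j$. This stage takes at least $N_jT/2$ queries. The hole $\ell_j$ remains uniform among the untested cells, so the stage ends with $N_j\le n/16$ with probability at most $1/16$.

To finish within $q\le MnT/64$ queries, at least $M/2$ stages must end in this way. By Markov's inequality, this has probability at most $1/8$. The total success probability is thus at most $1/4$.

**Step 6: Rescaling.** For a large enough constant $L_0$, the objectives $\phi_s(\sqrt{B/L_0}\,x)/B$ are normalized and $1$-Lipschitz. Tolerances $(\epsilon,\delta)$ for them correspond to tolerances $(BL_0\epsilon,B\delta)$ above.

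Take $M=\lfloor c_1/\delta\rfloor$ and $T=\lfloor c_2/(M\epsilon)\rfloor$. Choose $c_2$ so that $BL_0\epsilon\le\eta^2$. Then choose $c_1\le c_2$ so that $B\delta\le1/(32S^2)$. For $\epsilon\le\delta\le c_1$, we have $M,T\ge1$ and
$$MnT/64=M^ST/64\ge c\,\delta^{1-S}\epsilon^{-1}.$$
The number of blocks and their size $d$ are polynomial in $1/\epsilon$. ∎

### D.3 Proof of Theorem 5.6

Put $d=\lfloor(p-4)/2\rfloor$ and let $\Lambda\ge24$. Choose a maximal $3$-separated subset $\{o_0=0,o_1,\dots,o_{N-1}\}$ of the ball of radius $\Lambda$ in $\mathbb R^d$. Comparing volumes gives $N\ge(\Lambda/3)^d$. Instances are indexed by orderings $\pi=(\pi_0=0,\pi_1,\dots,\pi_{N-1})$ of the labels $0,\dots,N-1$.

**Lemma D.2.** There are a number $\eta=c\Lambda^{-9}$, a quadratic form $Q$ on $\mathbb R^{p-1}$ with $8\eta I\preceq\nabla^2Q\preceq I$, and a map $v$ from $\mathbb R^{p-1}$ to labels, all independent of $\pi$, with the following property. For every $\pi$ there are smooth functions $F,G,H$ such that:

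1. $F-Q$, $G$ and $H$ vanish for $\|u\|\ge1/2$. They and their first two derivatives are bounded by $1$, and $G(0)=0$.
2. The values and gradients of $F,G,H$ at $u$ are determined by $u$ and by the predecessor and successor of $v(u)$ in $\pi$.
3. If $\|\nabla F(u)+G(u)\nabla H(u)\|\le3\eta$, then $v(u)=\pi_{N-1}$.

*Proof.* All constants in this proof are absolute.

**The tube.** Let $\Theta=2\pi(N-1)$. For $0\le i<N-1$ and $r\in[0,2\pi]$, put $\Delta_i=o_{\pi_{i+1}}-o_{\pi_i}$ and
$$\gamma(2\pi i+r)=\big(o_{\pi_i}+\sigma(r-2)\Delta_i,\ \ o_{\pi_i}+\sigma(r-3)\Delta_i\big).$$
Extend $\gamma$ constantly beyond $[0,\Theta]$, and pad it with a zero coordinate if necessary so that it lies in $\mathbb R^{p-4}$. For $n=(\xi,\nu)\in\mathbb R^{p-4}\times\mathbb R$, define
$$E(n,\theta)=\big(\gamma(\theta)+\xi,\ (2+\nu)\cos\theta-2,\ (2+\nu)\sin\theta\big)\in\mathbb R^{p-2}.$$

The last two coordinates determine $\nu$ and $r=\theta\bmod2\pi$. For $r\le3$, the second register of $\gamma$ is $o_{\pi_i}$. For $r>3$, its first register is $o_{\pi_{i+1}}$. Thus distinct strands with the same $r$ are at least $3$ apart.

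It follows that $E$ is a diffeomorphism from $\{\|n\|<5/4,\ -2<\theta<\Theta+2\}$ onto its image. The first two derivatives of $E$ and of its inverse are $O(\Lambda)$. The *tube* is the image of $\{\|n\|\le1,\ -1\le\theta\le\Theta+1\}$.

Write $u=(X,w)\in\mathbb R^{p-2}\times\mathbb R$, and read the angle $r$ from the last two coordinates of $X$. If $r\le3$, let $v(u)$ label the codeword nearest to the second register of $X$. Otherwise use the first register. Break ties and undefined cases arbitrarily.

**The functions.** Fix smooth nonnegative functions $e_0,e_1,a_-,a_+$, supported in $[-2,5]$, such that:

- $e_0>0$ on $[-1,4]$, $e_0'\ge0$ on $(-\infty,-1]$, $e_0'\ge4$ on $[-1,3]$, and $e_0'\le0$ on $[4,\infty)$;
- $e_1=0$ on $(-\infty,1]$, $e_1'\ge0$ on $[1,2]$, $e_1'\ge4$ on $[2,3]$, and $e_1'\le0$ on $[4,\infty)$;
- $a_->0$ exactly on $(1,2)$;
- $a_+=0$ on $(-\infty,2]$, and $a_+^2>\|\sigma'\|_\infty e_0$ on $[3,4]$.

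Put $\beta(r)=\sigma(1-|r|)$, $\chi=\beta(\|n\|)$ and $P(\theta)=\sigma(1+\theta)\sigma(\Theta+1-\theta)$. In tube coordinates, set
$$
\begin{gathered}
b=\beta(\theta)e_0(w)+P(\theta)e_1(w),\qquad m_-=\chi P\sigma(\theta)a_-(w),\qquad m_+=\chi Pa_+(w),\\
G_0=(m_-+m_+)\cos\theta,\qquad H_0=(m_--m_+)\sin\theta.
\end{gathered}
$$
The functions $\chi b$, $G_0$ and $H_0$ extend smoothly by zero outside the tube. With $\mu=c\Lambda^{-2}$ for a small $c$, define
$$F_0=\tfrac\mu2\|X\|^2+\tfrac12w^2-\chi b,\qquad \omega=d(F_0-G_0H_0)+2G_0\,dH_0.$$
At every point, one of $m_\pm$ vanishes together with its derivative. Hence $G_0\,dH_0-H_0\,dG_0=(m_-^2-m_+^2)\,d\theta$. So $\omega=\mu\,d(\|X\|^2/2)+\omega_0$, where
$$\omega_0=(w-\chi\,\partial_wb)\,dw+(-\chi\,\partial_\theta b+m_-^2-m_+^2)\,d\theta-b\,d\chi.$$
We claim that $\|\omega\|\ge c\Lambda^{-2}$ unless $X$ lies in the end of the tube, where $\theta>\Theta$.

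**The region $|w|\ge1$.** The $dw$ coefficient has absolute value at least $1$ outside the tube, and also when $w\le-1$ or $w\ge4$. The same holds where $\chi b=0$, because a nonnegative function has zero derivative at its zeros. If $\chi b>0$ and $n\ne0$, then $b\,d\chi\ne0$.

It remains to consider $n=0$, $b>0$, $w\in[1,4]$ and $-1<\theta\le\Theta$. The following table covers these points.

| $\theta$ | $w$ | Nonzero coefficient of $\omega_0$ |
|---|---|---|
| $(-1,0)$ | $[1,4]$ | $d\theta$: at most $-\beta'e_0<0$ |
| $[0,\Theta]$ | $[3,4]$ | $d\theta$: equal to $-\beta'e_0-a_+^2<0$ |
| $[0,\Theta]$ | $[2,3]$ | $dw$: at most $w-e_1'<0$ |
| $\{0\}$ | $[1,2)$ | $dw$: at most $w-e_0'<0$ |
| $(0,\Theta]$ | $[1,2)$ | $d\theta$: equal to $-\beta'e_0+\sigma(\theta)^2a_-^2>0$ |

In the last row, the expression could vanish only if $\theta\ge1$ and $w=1$. That case has $b=0$ and was already handled.

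In tube coordinates, $\|\omega_0\|$ is a fixed continuous function of $(\|n\|,\theta,w)$ for $\theta\le1$, and it is constant in $\theta$ on $[1,\Theta]$. Compactness therefore bounds it below by an absolute positive constant. Since $\|DE\|\le C\Lambda$, its Euclidean norm is at least $c/\Lambda$. In the tube, $\|X\|\le C\Lambda$, so our choice of $\mu$ preserves half of this bound.

**The region $|w|\le1$.** Here $\omega=dF_0$ and $b=\beta e_0$. For $|\theta|<1$ we have $\gamma=0$, so
$$\|X\|^2=\|n\|^2+4(2+\nu)(1-\cos\theta).$$
The set $\Sigma=E(\{\|n\|<1,\ |\theta|<1\})$ therefore contains the open unit ball. Outside $\Sigma$, we have $\|\nabla_XF_0\|=\mu\|X\|\ge\mu$.

Inside $\Sigma$, put $\varsigma^2=\|n\|^2+\theta^2$ and consider the vector field $Y=n\cdot\partial_n+\theta\,\partial_\theta$. Its Euclidean length is at most $3\varsigma$. We have $Y(\chi\beta)\le0$, and
$$Y(\|X\|^2/2)=\|n\|^2+2\nu(1-\cos\theta)+2(2+\nu)\theta\sin\theta\ge\|n\|^2-\theta^2+\tfrac53\theta^2\ge\varsigma^2/2.$$
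Hence $\|\nabla_XF_0\|\ge\mu\varsigma/6$. If $\chi\beta<1/2$, then $\varsigma\ge c$ and this bound suffices. If $\chi\beta\ge1/2$, then $\partial_wF_0=w-\chi\beta e_0'\le-1$. This proves the claim.

**Normalization.** The functions $\chi b$, $G_0$, $H_0$ and $G_0H_0$ are supported in the ball of radius $4\Lambda$. Their derivatives of order at most two are $O(\Lambda^2)$. With $K=C\Lambda^4$, set
$$F(u)=\frac{(F_0-G_0H_0)(8\Lambda u)}{K^2},\qquad G(u)=\frac{2G_0(8\Lambda u)}K,\qquad H(u)=\frac{H_0(8\Lambda u)}K.$$
Let $Q$ be the correspondingly rescaled quadratic part of $F_0$, and rescale the argument of $v$ in the same way. Property 1 and the bounds on $\nabla^2Q$ follow.

We have $\nabla F+G\nabla H=8\Lambda K^{-2}\omega(8\Lambda\,\cdot)$, and the end of the tube has label $\pi_{N-1}$. This gives property 3.

Finally, a point can lie only on the strand identified by its label. The two neighbors of that label determine the strand, and whether it is at the start or the end. Away from the start and the end, the formulas use $\theta$ only modulo $2\pi$. This gives property 2. ∎

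**The two objectives.** From now on, constants may depend on $\vartheta$. Write $x=(\vartheta u/2,\,t)\in\mathbb R^{p-1}\times\mathbb R$.

Fix a smooth, odd, nondecreasing function $\psi_0$ that vanishes for $|t|\le(1-\vartheta)/2$ and equals $1+(2t-1)/\vartheta$ for $t\ge1/2$. Fix a smooth cutoff $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$, vanishes outside $[-3,3]$, and has $|\zeta'|\le2$. For $m\in[-15,15]$, define
$$
\begin{gathered}
\psi(t)=\eta t+(15-\eta/2)\psi_0(t),\qquad \tau=\psi(t)+G(u),\\
W(u,\tau)=Q(u)+(\|u\|-1)_+^2+\zeta(\tau)\,(F-Q+\tau H)(u),\\
h_m(x)=5+W(u,\tau)+\tfrac12(\tau-m)^2.
\end{gathered}
$$
Then $W\ge-4$, $|\partial_\tau W|\le9$, $\psi'\ge\eta$ and $\psi(\pm1/2)=\pm15$. The objectives are
$$\phi_1=c\sqrt{h_{15}},\qquad\phi_2=c\sqrt{h_{-15}}.$$
The function $h_m$ lies between two positive constant multiples of $1+\|x\|^2$. Its first two derivatives are $O(1+\|x\|)$, with the second derivative understood almost everywhere. For small $c$, the instance is therefore normalized, $1$-Lipschitz and coercive.

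With $Z=\partial_\tau W+\tau-m$, we have
$$\partial_th_m=\psi'(t)Z,\qquad\nabla_uh_m=\nabla_uW+Z\nabla G. \tag{6}$$

**Proof of (a).** At a stationary point of $h_{\pm15}$, (6) gives $Z=0$ and $\nabla_uW=0$. Thus $|\tau\mp15|\le9$, so $\zeta$ vanishes near $\tau$. It follows that $\tau=\pm15$ and $u=0$. Since $G(0)=0$, we get $t=\pm1/2$.

**Locating approximately stationary points.** Let $x$ be $\epsilon$-Pareto stationary. The gradient $\nabla h_m$ is affine in $m$. Renormalizing the two weights gives some $m\in[-15,15]$ with
$$\|\nabla h_m(x)\|\le C(1+\|x\|)\sqrt\epsilon.$$

If $|t|\ge1$, then $|\psi(t)|\ge70|t|$ and $\psi'\ge1$, so $|\partial_th_m|\ge|t|$. If $\|u\|\ge2$, then $\|\nabla_uh_m\|\ge\|u\|$. Hence $\|\nabla h_m(x)\|\ge\|x\|/2$ whenever $\|x\|\ge2$. For small $\epsilon$, this forces $\|x\|<2$.

Choose $\Lambda=c\,\epsilon^{-1/36}$ with $c$ small. Then $\|\nabla h_m(x)\|\le\eta^2$, and (6) gives
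$$|Z|\le\eta,\qquad\|\nabla_uW\|\le2\eta. \tag{7}$$
For $\|u\|\ge1/2$, the radial derivative of $W$ is at least $4\eta$. So $\|u\|<1/2$. Also $|\tau|<25$, so $|\psi(t)|<26$ and $|t|<(1+\vartheta)/2$. In particular, $x$ lies in the unit ball.

Now suppose that $x$ is at distance at least $\vartheta$ from both minimizers. The preceding bounds force $|t|\le(1-\vartheta)/2$. Therefore $|\tau-G(u)|\le\eta$ and $|\tau|\le2$, so $\nabla_uW=\nabla F+\tau\nabla H$. By (7), $\|\nabla F+G\nabla H\|\le3\eta$. Lemma D.2 gives
$$v(u)=\pi_{N-1}. \tag{8}$$

**Proof of (b).** We use the continuation theorem of Leray and Schauder (1934). Consider a continuous family of vector fields on a closed ball, indexed by a compact interval. If no field vanishes on the boundary and one has nonzero degree, then the zero set of the family has a connected subset meeting both ends of the interval.

Apply this to $\nabla h_m$ on the ball of radius $2$. At $m=-15$, the only zero is a nondegenerate minimum, so the degree is $1$. Every zero of every $\nabla h_m$ is Pareto stationary. By (a), projecting the connected subset to $\mathbb R^p$ gives a connected Pareto-stationary set containing both minimizers.

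**Proof of (c).** Draw $\pi$ uniformly. By Lemma D.2, a query to $\Phi$ can be answered by looking up the predecessor and successor of one label. By (8), a successful algorithm must look up the last label.

Suppose that at most $q$ lookups have been made and that none was the last label. The known edges divide the labels into at least $N-2q$ directed paths. Given the transcript, the path containing $0$ comes first and the others are in uniformly random order. The next lookup therefore hits the last label with probability at most $1/(N-2q-1)$. With $q\le N/8$ queries, the success probability is at most $1/5$.

For small $\epsilon$, we have $\Lambda/3\ge8\epsilon^{-1/40}$. Since $d\ge p/7$, this gives $N/8\ge\epsilon^{-p/280}$. ∎

## References

- Bergou, E.; Diouane, Y.; and Kungurtsev, V. 2020. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979.
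- Bernasconi, M.; Castiglioni, M.; Celli, A.; and Hollender, A. 2026. Min-max optimization requires exponentially many queries. arXiv:2605.13806.
- Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*.
- Custódio, A. L.; Diouane, Y.; Garmanjani, R.; and Riccietti, E. 2021. Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. *Journal of Optimization Theory and Applications*.
- Fernando, H.; et al. 2023. Mitigating gradient bias in multi-objective learning: A provably convergent approach. *ICLR*.
- Ghadimi, S.; and Wang, M. 2018. Approximation methods for bilevel programming. arXiv:1802.02246.
- Hillermeier, C. 2001. *Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach*. Birkhäuser.
- Hirsch, M.; Papadimitriou, C.; and Vavasis, S. 1989. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*.
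- Lapucci, M.; Mansueto, P.; and Pucci, D. 2024. Effective front-descent algorithms with convergence guarantees. Preprint.
- Leray, J.; and Schauder, J. 1934. Topologie et équations fonctionnelles. *Annales Scientifiques de l'École Normale Supérieure*.
- Ma, P.; Du, T.; and Matusik, W. 2020. Efficient continuous Pareto exploration in multi-task learning. arXiv:2006.16434.
- Manoj, A.; Kavousanakis, M. E.; Liu, S.; and Kevrekidis, I. G. 2026. Singularities in multi-objective optimization and their crossing during continuation. arXiv:2607.02803.
- Papadimitriou, C.; and Yannakakis, M. 2000. On the approximability of trade-offs and optimal access of web sources. *FOCS*.
- Paquete, L.; Chiarandini, M.; and Stützle, T. 2004. Pareto local optimum sets in the biobjective traveling salesman problem: An experimental study. In *Metaheuristics for Multiobjective Optimisation*.
- Rubinstein, A. 2016. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
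- Sampaio, P. R. 2025. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550.
- Ye, F.; et al. 2024. A first-order multi-gradient algorithm for multi-objective bi-level optimization. *ECAI*.
- Zhang, Z.; Liu, Z.; Zhang, X.; Chen, W.-Y.; Yang, J.; and Liu, J. 2025. Multi-objective bilevel learning. arXiv:2511.07824.
- Zhang, Z.; Oh, M. S.; Qin, Z.; Li, J.; Zhang, X.; and Liu, J. 2026. A tale of two problems: Multi-task bilevel learning meets equality constrained multi-objective optimization. arXiv:2605.09094.
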